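# The Price of Escaping Token Clustering in Mean-Field Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy mean-field Transformer of Isobe, Inoue and Imaizumi, a trained feedforward network (FFN) can raise the energy of a clustered token distribution in the last layers. The energy does not tell whether the cluster is dissolved or merely moved. We determine what it costs to dissolve it. At noise level $\varepsilon$, the least weight-decay cost is $(c_*/2+o(1))\log(1/\varepsilon)$. The constant is independent of the target, cannot be lowered by adding depth, and is explicit for isotropic features. Avoiding the cluster is much cheaper. For almost every positive definite attention matrix, and for every scalar one, an affine FFN acting only in the first and last layers steers any non-atomic input close to any target, at a cost bounded uniformly in depth and small noise. As a result, at fixed weight decay and vanishing noise, a trained network never forms a single cluster and then dissolves it. If the input is non-atomic, the loss prefers spread outputs and the weight decay is small, it forms no single cluster at any layer.

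## 1 Introduction

Self-attention tends to pull token representations together. Mean-field theories describe this effect as a gradient flow for the distribution of tokens, with depth in the role of time, and give conditions for collapse to one cluster (Sander et al., 2022; Geshkovski et al., 2025; Chen et al., 2025).

Isobe et al. (2026) added training to this theory. They keep attention fixed, inject noise of strength $\varepsilon$, and optimize an FFN under weight decay. They find three phases: clustering, a long plateau near the clustered state, and a terminal escape. Their measure of escape is the energy gap. With anisotropic attention, however, the energy also rises when an intact cluster is moved, and the tokens then remain indistinguishable. This leads us to ask:

> **Q.** *What does it cost to dissolve a token cluster, and does a trained Transformer ever pay that cost?*

We find that the three ways of producing an output have different costs.

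- **Moving a cluster** costs $O(1)$.
- **Dissolving a cluster** costs a constant times $\log(1/\varepsilon)$, however deep the network is.
- **Never forming it** costs $O(1)$, however deep the network is.

The first statement is elementary. Our contributions are the other two and their consequences.

1. §3.1 introduces a constant $c_*$, the least cost of stretching an infinitesimal cluster, and computes it for isotropic features.
2. §3.2 proves that $c_*$ gives the exact asymptotic price of dissolving a cluster in the nonlinear equation.
3. §3.3 proves approximate controllability with a cost independent of depth and noise, although attention acts in every layer.
4. §3.4 derives a sharp weight-decay threshold for clustered inputs, and the absence of any clustering phase for non-atomic inputs.

Complete proofs are in Appendix A.

**Notation.** Let $\mathbb S\subset\mathbb R^d$, $d\ge2$, be the unit sphere, with uniform probability $\omega$, projections $P_x^\perp=\mathrm{Id}-xx^\top$, and intrinsic operators $\nabla,\operatorname{div},\triangle$. The compact space $\mathcal P$ of probability measures on $\mathbb S$ carries the 1-Wasserstein distance $\mathcal W$. Put $m_\mu=\int x\,d\mu$ and $\operatorname{Var}\mu=1-|m_\mu|^2$. The variance vanishes exactly at Dirac masses. Weight matrices carry the Frobenius norm. Constants $C$ may change from line to line and never depend on $\varepsilon$ or on the depth $T$.

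## 2 Framework and problem setting

### 2.1 Token dynamics

We use the model of Isobe et al. (2026), and also allow $\varepsilon=0$. Fix $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and a smooth feature map $\sigma$ from $\mathbb S$ to a Euclidean space. Set
$$U_\mu(x)=\int e^{\langle x,Ay\rangle}d\mu(y),\qquad u_W(x)=P_x^\perp W\sigma(x),\qquad b[\mu,W]=\nabla U_\mu+u_W .$$
For $\varepsilon\in[0,\frac12]$ and weights $W\in L^2(0,T)$, the token distribution $\mu_t=\mu_t^W$ solves
$$\partial_t\mu_t+\operatorname{div}(\mu_t\,b[\mu_t,W_t])=\varepsilon\triangle\mu_t. \tag{2.1}$$
When $W=0$, this is the gradient flow of
$$E_\varepsilon(\mu)=\varepsilon\operatorname{Ent}(\mu)-\tfrac12I(\mu),\qquad I(\mu)=\int U_\mu\,d\mu,$$
where $\operatorname{Ent}\ge0$ is the entropy relative to $\omega$. For $\varepsilon>0$, the *clustered state* $\bar\mu_\varepsilon$ is any global minimizer of $E_\varepsilon$. It is stationary when $W=0$.

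### 2.2 Training and the price of an output

Given a continuous loss $\ell:\mathcal P\to\mathbb R$ and $\lambda_{\rm reg}>0$, training minimizes
$$J(W)=\ell(\mu_T^W)+\lambda_{\rm reg}\,\mathcal C(W),\qquad \mathcal C(W)=\frac12\int_0^T\|W_t\|^2dt .$$
We write $\mathcal C_{s,t}$ for the cost spent on $[s,t]$. The *price* of an open set $\mathcal O\subset\mathcal P$ of outputs is
$$\mathcal R_{\varepsilon,T}(\mu_0,\mathcal O)=\inf\{\mathcal C(W):\mu_T^W\in\mathcal O\}.$$
Put $\ell_0=\min_{\mathcal P}\ell$ and $\ell_1=\min_x\ell(\delta_x)$. The loss *prefers spread outputs* if $\ell_0<\ell_1$.

**Example 2.1.** The loss $\frac12|m_\mu-m|^2$ prefers spread outputs when $|m|<1$. So does $\mathcal W(\mu,\nu)$ when $\nu$ is not a Dirac mass.

## 3 Main mathematical results

The following assumption is in force throughout. It says that the FFN has a bias and a linear part.

**Assumption 3.1 (Affine features).** The span of the components of $\sigma$ contains $1,x_1,\dots,x_d$.

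### 3.1 The cost of stretching one cluster

An infinitesimal cluster is described by its center $x_t$ and a nonzero tangent vector $v_t$ separating two of its tokens. A *cluster path* is a solution of
$$\dot x_t=b[\delta_{x_t},W_t](x_t),\qquad D_tv_t=\nabla_{v_t}b[\delta_{x_t},W_t],$$
where the covariant derivative of $b$ is taken with the measure frozen. A *loop* is a cluster path on some $[0,\tau]$ with $x_\tau=x_0$ and $v_\tau=\pm e^Lv_0$ for some $L>0$. Define
$$c_*=\inf_{\text{loops}}\ \mathcal C(W)/L .$$
Write $q=\langle x,Ax\rangle$ and $p=P_x^\perp Ax$.

**Proposition 3.2 (The stretching constant).** *We have $0<c_*<\infty$. Suppose that $k_0=|\sigma(x)|^2$ and $k_1=|\sigma(x)|^2+|\partial_v\sigma(x)|^2$ do not depend on $x$ or on the unit tangent vector $v$. Then*
$$c_*=\min_{x\in\mathbb S}\ \frac{e^{q}}{k_1}\left(q-|p|^2+\sqrt{(q-|p|^2)^2+\frac{k_1}{k_0}|p|^2}\right). \tag{3.1}$$
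*If moreover $k_1\ge4\lambda_dk_0$, then $c_*=2\lambda_de^{\lambda_d}/k_1$.*

For example, $\sigma(x)=(1,x)$ has $k_0=2$ and $k_1=3$. The clustered state sits near a top eigenvector of $A$, but for non-scalar $A$ the minimum in (3.1) is never attained there. It is cheaper to move the cluster before stretching it.

### 3.2 The price of dissolving a cluster

The lower bound holds at every depth, including the exponentially large depths at which individual tokens leave the cluster.

**Proposition 3.3 (Irreversibility).** *For $0<c<c_*$ there are $\eta,\varrho_0>0$ such that, for all $0<\varrho\le\varrho_0$ and all $T$,*
$$\operatorname{Var}\mu_0+\varepsilon\le\varrho^2\ \text{ and }\ \mathcal C(W)\le c\log(1/\varrho)\quad\Longrightarrow\quad\sup_{t\le T}\operatorname{Var}\mu_t^W\le\varrho^\eta .$$

A slightly larger budget is enough to approach every output.

**Theorem 3.4 (Price of dissolution).** *Let $\mathcal O\subset\mathcal P$ be a nonempty open set whose closure contains no Dirac mass. As $\varepsilon\to0$ and $T/\log(1/\varepsilon)\to\infty$,*
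$$\mathcal R_{\varepsilon,T}(\bar\mu_\varepsilon,\mathcal O)=\Big(\frac{c_*}{2}+o(1)\Big)\log\frac1\varepsilon .$$
*The lower bound holds uniformly over all $T>0$.*

To leading order, splitting the cluster into two nearby clusters therefore costs as much as spreading it over the whole sphere.

### 3.3 Avoiding the cluster at bounded cost

Let $\Gamma$ be the great circle in the plane of $e_1,e_2$. We use the following result of Kachaiev et al. (2026, Theorems 6 and 8 and eq. (17)), in dimension two. There is a probability measure $\pi$ on $\Gamma$, with smooth positive density, such that $U_\pi$ is constant on $\Gamma$.

For $y\in\Gamma$ put $g(y)=\int\langle y,Ay'\rangle e^{\langle y,Ay'\rangle}d\pi(y')$, which is positive (§A.4). Call $\lambda>0$ *resonant* if
$$\lambda\int e^{\langle y,Ay'\rangle}f(y')\,d\pi(y')=g(y)f(y)\qquad(y\in\Gamma) \tag{3.2}$$
has a nonzero continuous solution $f$.

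**Assumption 3.5 (Nonresonant or scalar attention).** Either none of $\lambda_3,\dots,\lambda_d$ is resonant, or $A$ is a multiple of the identity.

Resonant values are reciprocals of eigenvalues of a compact operator determined by $\lambda_1,\lambda_2$, so only finitely many lie in $(0,\lambda_2]$. Hence the assumption holds for every $A$ when $d=2$, and for almost every $A$ in any dimension.

**Theorem 3.6 (Depth-uniform controllability).** *Suppose Assumption 3.5. Let $\mu_0$ have no atoms and let $\mathcal O\subset\mathcal P$ be nonempty and open. There are $C,\varepsilon_0>0$ such that*
$$\mathcal R_{\varepsilon,T}(\mu_0,\mathcal O)\le C\qquad\text{for all }0\le\varepsilon\le\varepsilon_0\text{ and }T\ge1 .$$
*The weights can be chosen to vanish on $[\frac12,T-\frac12]$.*

***Proof sketch.*** We aim to have the tokens near $\pi$ just before the last layers. This state is unstable in infinitely many directions, and the FFN only approximates it. We construct a finite-dimensional ball of states near $\pi$, together with as many moments $F$ as its dimension. On the boundary of the ball, $I$ is larger than anywhere on $\{F=0\}$ near $\pi$. Since $I$ is almost nondecreasing, trajectories from the boundary never meet that set. By degree theory, some trajectory from the interior meets it at any prescribed depth. The inequality has a margin, so the ball need only be prepared to an accuracy independent of $T$ and $\varepsilon$. ∎

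### 3.4 Consequences for trained dynamics

**Theorem 3.7 (Training-selected dynamics).**

*(i) For every $\lambda_{\rm reg},\delta>0$ there is $\delta'>0$, independent of $T$ and $\mu_0$, with the following property. If $\varepsilon\le\delta'$, $J(W)\le J(0)$ and $\operatorname{Var}\mu_s^W\le\delta'$, then $\operatorname{Var}\mu_t^W\le\delta$ for all $t\ge s$.*

*(ii) Let $\ell_0<\ell_1$ and $\mu_0=\bar\mu_\varepsilon$. Let $\varepsilon\to0$, $T/\log(1/\varepsilon)\to\infty$ and $\lambda_{\rm reg}\log(1/\varepsilon)\to\gamma\in[0,\infty)$. Then*
$$\inf J\to\min\{\ell_1,\ \ell_0+\gamma c_*/2\}.$$
*Limit points of optimal outputs are Dirac masses if $\gamma>2(\ell_1-\ell_0)/c_*$. They are global minimizers of $\ell$ if $\gamma<2(\ell_1-\ell_0)/c_*$.*

*(iii) Suppose Assumption 3.5, let $\ell_0<\ell_1$, and let $\mu_0$ have no atoms. For every sufficiently small $\lambda_{\rm reg}>0$ there are $\delta,\varepsilon_0>0$ such that, for all $0\le\varepsilon\le\varepsilon_0$ and $T\ge1$, every optimal trajectory satisfies*
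$$\operatorname{Var}\mu_t\ge\delta\quad\text{and}\quad E_\varepsilon(\mu_t)-\min E_\varepsilon\ge\delta\qquad\text{for all }t\in[0,T].$$

**Remark 3.8 (The three-phase picture).** The plateau in Isobe et al. (2026, Theorem 3.9) is $\bar\mu_\varepsilon$, whose variance is $O(\varepsilon)$. By (i), at fixed weight decay and vanishing noise, their terminal escape moves an intact cluster. Part (i) holds for every smooth $\sigma$, as noted in §A.3. By (iii), their energy-threshold assumption cannot be dropped, because at small weight decay the clustering phase itself disappears.

## 4 Related Work, Limitations, and Discussion

**Relation to controlled Transformer dynamics.** The closest work is Isobe et al. (2026), from which we take the model and the forced energy inequality. Geshkovski et al. (2024) match several inputs to several targets without noise. They also control attention and can switch it off, whereas Theorem 3.6 keeps it on at every depth. Haider et al. (2026) characterize minimum-effort steering on a fixed horizon as a Schrödinger bridge. Their controls are arbitrary vector fields with a kinetic cost, which does not bound the stretching of a cluster. Maranzatto et al. (2026) force consensus with a persistent FFN, and Álvarez-López et al. (2026) describe equilibria for a fixed FFN. We know of no earlier sharp price of dissolution, and of no earlier cost bound uniform in depth and noise for a finite-width FFN with frozen attention.

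**Origins of the methods.** Trading control energy against a Lyapunov exponent is the idea behind chaotic desynchronization of oscillators (Wilson and Moehlis, 2014). Lemma A.2 follows the Lie-bracket approach of Agrachev and Sarychev (2022), and Lemma A.3 uses the flow of Moser (1965). Lemma A.5 is a stochastic form of the instability bootstrap of Guo and Strauss (1995). The commutation in Lemma A.6 is the classical integral equation for Mathieu functions (Whittaker and Watson, 1927, Ch. XIX). Kachaiev et al. (2026) use these functions to compute $\pi$. Our degree argument is a local form of the linking in the saddle point theorem (Rabinowitz, 1986).

**Limitations.** Theorems 3.6 and 3.7(iii) do not cover resonant non-scalar matrices in dimension $d\ge3$. Their constants are not explicit. The weights in Theorem 3.6 are tuned to a single input and to $\varepsilon$ and $T$, and we do not claim that gradient descent finds them. All results concern the mean-field equation.

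## 5 Conclusion

Dissolving a token cluster has a sharp logarithmic price, while avoiding it has a bounded one. At fixed weight decay and small noise, a trained network therefore either keeps its cluster to the end or never forms it. Inputs that already consist of several clusters lie between the two cases treated here, and their price remains open.

## A Additional proofs

§A.1 collects entropy estimates and short-time steering results. The remaining subsections follow the order of Section 3. Weights are extended by zero beyond $T$.

### A.1 Common tools

The solution of (2.1) is the law of a token
$$X_t=X_0+\int_0^tb[\mu_s,W_s](X_s)\,ds+N_t,\qquad N_t=\sqrt{2\varepsilon}\int_0^tP^\perp_{X_s}dB_s-\varepsilon(d-1)\int_0^tX_s\,ds, \tag{A.1}$$
where $B$ is a Brownian motion in $\mathbb R^d$. By Gronwall's inequality, $\mu_t$ is continuous in $(t,\mu_0,W)$.

For $\varepsilon>0$ and $\mu=\rho\omega$, put $\mathcal D(\mu)=\int|\varepsilon\nabla\log\rho-\nabla U_\mu|^2d\mu$. As in Isobe et al. (2026), the chain rule and Young's inequality give, for $t>0$,
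$$\frac d{dt}E_\varepsilon(\mu_t)\le-\frac12\mathcal D(\mu_t)+C\|W_t\|^2. \tag{A.2}$$

**Lemma A.1.** *For $\varepsilon>0$ and every input, $\operatorname{Ent}(\mu_1)\le C(\log(1/\varepsilon)+\mathcal C(W))$. If $W=0$, then $I(\mu_t)\ge I(\mu_0)-C\varepsilon\log(1/\varepsilon)$ for all $t\ge0$, with no error term when $\varepsilon=0$.*

*Proof.* Let $Y=\|\rho_t\|_{L^2(\omega)}^2$. Testing (2.1) with $\rho_t$ and using Nash's inequality gives
$$Y'\le-C^{-1}\varepsilon Y^{1+2/(d-1)}+C(1+\|W_t\|)Y .$$
Hence $Y(1)\le C\varepsilon^{-(d-1)/2}e^{C\mathcal C(W)}$ for smooth inputs, and for all inputs by approximation. Jensen's inequality gives $\operatorname{Ent}\le\log Y$.

If $W=0$, then $\frac d{dt}I=2\int(|\nabla U_{\mu_t}|^2+\varepsilon\triangle U_{\mu_t})d\mu_t\ge-C\varepsilon$. This settles $t\le1$ and $\varepsilon=0$. For $t\ge1$, use $I(\mu_t)\ge-2E_\varepsilon(\mu_t)\ge-2E_\varepsilon(\mu_1)$. ∎

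**Lemma A.2 (Realizing flows).** *Let $\Sigma$ be a closed Euclidean ball. Let $\psi_\xi$, $\xi\in\Sigma$, be the time-one maps of smooth vector fields that are $C^1$-continuous in $(\xi,t)$. For $\delta>0$ and every small enough $h>0$, there is a continuous map $\xi\mapsto W^\xi\in L^2(0,h)$ such that $\mathcal W(\mu_h^{W^\xi},\psi_{\xi\#}\mu_0)\le\delta$ for all $\xi$, $\mu_0$ and $\varepsilon$.*

*Proof.* A *word* is a finite composition of flows of fields $u_W$, run for times that depend continuously on a parameter. Let $\mathfrak g$ be the set of smooth fields $X$ for which $(e^{sX})_{|s|\le R}$ is a uniform limit of words for every $R$. The product and commutator formulas
$$(e^{sX/n}e^{sY/n})^n\to e^{s(X+Y)},\qquad (e^{-Y/n}e^{-sX/n}e^{Y/n}e^{sX/n})^{n^2}\to e^{s[X,Y]}$$
show that $\mathfrak g$ is a Lie algebra. It contains every smooth uniform limit of its elements.

Put $l_a=\langle a,x\rangle$ and $Y_a=P_x^\perp a$. For a homogeneous polynomial $f$ of degree $k$,
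$$[Y_a,fY_b]=(\partial_af)Y_b+f\big((1-k)l_aY_b-l_bY_a\big).$$
Suppose that $\mathfrak g$ contains all $fY_b$ with $\deg f\le k$, which Assumption 3.1 gives for $k=1$. Then $fl_bY_a\equiv(1-k)fl_aY_b$ modulo $\mathfrak g$. Take $f=f_0l_c$ and apply this relation cyclically in $a,b,c$. We obtain $f_0l_bl_cY_a\equiv(1-k)^3f_0l_bl_cY_a$. Since $(1-k)^3\ne1$, degree $k+1$ follows. By Stone–Weierstrass, $\mathfrak g$ contains all smooth fields.

Approximate the given fields by freezing $t$ on short intervals and using a partition of unity in $\xi$. The product formula then shows that $(\psi_\xi)$ is a uniform limit of words. A word is the time-one map of $u_{W_t}$ for a piecewise constant $W$ that is continuous in $\xi$. Replace $W$ by $h^{-1}W_{t/h}$. Its $L^1$ norm is unchanged, so attention and noise contribute $O(\sqrt h)$ in mean to (A.1). ∎

**Lemma A.3 (Short-time steering).**

*(a) For every nonempty open $\mathcal O\subset\mathcal P$ there is $\alpha>0$ with the following property. Let $\mathcal K\subset\mathcal P$ be compact, and let all atoms of its members have mass at most $\alpha$. Then there are $h\le\frac14$ and finitely many controls on $[0,h]$ such that each input in a neighborhood of $\mathcal K$ is steered into $\mathcal O$ by one of them, for every $\varepsilon$.*

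*(b) Let $\mu_0$ have no atoms, let $(\nu_\xi)_{\xi\in\Sigma}$ be a continuous family in $\mathcal P$, and let $\delta>0$. There are $h\le\frac12$ and a continuous family $W^\xi\in L^2(0,h)$ such that $\mathcal W(\mu_h^{W^\xi},\nu_\xi)\le\delta$ for all $\xi$ and $\varepsilon$.*

*Proof.* (a) Choose $\nu\in\mathcal O$ supported on finitely many points, say $k$, and let $\mu\in\mathcal K$. By the Vitali–Besicovitch theorem, finitely many disjoint small closed balls, each of mass at most $2\alpha$, carry all but $\alpha$ of $\mu$. Divide them into $k$ consecutive groups whose masses match those of $\nu$ up to $O(\alpha)$. When $d=2$, list balls and atoms in cyclic order.

An isotopy shrinks the balls and carries each group close to its atom. Its endpoint $\psi$ satisfies $\mathcal W(\psi_\#\mu,\nu)\le Ck\alpha$, so $\psi_\#\mu\in\mathcal O$ if $\alpha$ is small. The same $\psi$ works near $\mu$. Compactness and Lemma A.2 finish the proof.

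(b) Heat smoothing approximates $\nu_\xi$ uniformly by a continuous family of smooth positive densities $\rho_\xi$. Solve $\triangle f_\xi=1-\rho_\xi$. The field $\nabla f_\xi/(1-t+t\rho_\xi)$ transports $\omega$ to $\rho_\xi\omega$ by uniformly Lipschitz maps. Steer $\mu_0$ close to $\omega$ by (a), then apply Lemma A.2. ∎

### A.2 Proof for §3.1

For $a\in T_x\mathbb S$ and a linear map $M$ of $T_x\mathbb S$, the field $y\mapsto P_y^\perp(a+MP_x^\perp y)$ has value $a$ and covariant derivative $M$ at $x$. By Assumption 3.1, every smooth curve $(x_t,v_t)$ with $v_t\neq0$ is therefore a cluster path, with
$$\|W_t\|\le C\big(1+|\dot x_t|+|D_tv_t|/|v_t|\big).$$
In particular loops exist, so $c_*<\infty$. Also, any path can be closed by a rotation, in unit time and at bounded cost. Thus every cluster path satisfies
$$c_*\log(|v_t|/|v_s|)\le\mathcal C_{s,t}+C. \tag{A.3}$$

At $x$, the function $U_{\delta_x}$ has gradient $e^qp$ and Hessian $e^q(p\otimes p-q\,\mathrm{Id})$. With $\hat v=v/|v|$, $u=u_W(x)$ and $\zeta=\langle\hat v,\nabla_{\hat v}u_W\rangle$, we get
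$$\frac d{dt}\log|v|=e^q(\langle p,\hat v\rangle^2-q)+\zeta,\qquad\frac{\dot q}2=e^q|p|^2+\langle p,u\rangle .$$
So $\frac d{dt}(\log|v|-q/2)\le-\lambda_de^{\lambda_d}+C\|W\|$. By Young's inequality,
$$\log(|v_t|/|v_s|)\le\tfrac12\big(q(x_t)-q(x_s)\big)+C\,\mathcal C_{s,t}-\tfrac12\lambda_de^{\lambda_d}(t-s). \tag{A.4}$$
Applied to loops, this gives $c_*>0$.

Now let $k_0,k_1$ be constant. We have $\zeta=\langle W,Q\rangle$ with $Q=\hat v\otimes\partial_{\hat v}\sigma-x\otimes\sigma$. Here $\|Q\|^2=k_1$, and $Q$ is orthogonal to $a\otimes\sigma$ for every tangent $a$. Hence $\|W\|^2\ge|u|^2/k_0+\zeta^2/k_1$.

On a loop, $\int|u|^2=\int|\dot x-e^qp|^2\ge\int e^{2q}|p|^2$, because $2e^q\langle p,\dot x\rangle=\frac d{dt}e^q$. Minimizing in $\zeta$, we obtain for $c>0$
$$\mathcal C(W)-cL\ge\int\Big(\frac{e^{2q}|p|^2}{2k_0}+ce^q(q-|p|^2)-\frac{k_1c^2}2\Big)dt .$$
The integrand is nonnegative up to its positive root $c(x)$, which is the expression in (3.1). So $c_*\ge\min c(x)$. Conversely, the constant weights $W=c(x)Q-k_0^{-1}e^qp\otimes\sigma$, with $\hat v$ parallel to $p$ (arbitrary if $p=0$), give a loop resting at $x$ with ratio $c(x)$.

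Finally, $k_1e^{-q}c(x)$ is the positive root of $y^2-2(q-|p|^2)y-k_1|p|^2/k_0$. At $y=2\lambda_d$ this polynomial equals $4\lambda_d(\lambda_d-q)+(4\lambda_d-k_1/k_0)|p|^2$, which is nonpositive if $k_1\ge4\lambda_dk_0$. In that case $c(x)\ge2\lambda_de^{\lambda_d}/k_1=c(e_d)$. ∎

### A.3 Proof for §3.2

**Lemma A.4 (Almost stationary clusters are thin).** *There are $\delta_0>0$ and $M_0\ge1$ such that, for $\varepsilon>0$, the bounds $\operatorname{Var}\mu\le\delta_0$ and $\mathcal D(\mu)\le\varepsilon^4$ imply $\operatorname{Var}\mu\le M_0\varepsilon$. In particular, $\operatorname{Var}\bar\mu_\varepsilon\le M_0\varepsilon$ for small $\varepsilon$.*

*Proof.* For small $\delta_0$, the potential $U=U_\mu$ is $C^3$-close to $e^{\langle\cdot,Ax\rangle}$ for some $x\in\mathbb S$. So it has exactly two critical points, a maximum $y_+$ and a minimum $y_-$, and $|\nabla U|\ge C^{-1}\operatorname{dist}(\cdot,\{y_\pm\})$. There are balls $B_\pm$ of fixed radius around them such that $U>1$ on $B_+$, while $U<e^{-\lambda_d/2}$ and $\triangle U\ge C^{-1}$ on $B_-$.

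Integration by parts and Cauchy–Schwarz give
$$\int(\varepsilon\triangle f+\langle\nabla U,\nabla f\rangle)\,d\mu\le\varepsilon^2\|\nabla f\|_\infty .$$
Taking $f=U$ yields $\int|\nabla U|^2d\mu\le C\varepsilon$, so the mass outside $B_+\cup B_-$ is $O(\varepsilon)$. Next take $f=\chi(U)$, where $\chi'\ge0$ equals $1$ below $e^{-\lambda_d/2}$ and $0$ above $1$. This yields $\int\triangle f\,d\mu\le C\varepsilon$, and hence $\mu(B_-)\le C\varepsilon$. Therefore $\int|y-y_+|^2d\mu\le C\varepsilon$.

Testing with smooth densities near $\delta_{e_1}$ shows that $\min E_\varepsilon\to-\frac12e^{\lambda_1}$. Thus $I(\bar\mu_\varepsilon)\to e^{\lambda_1}=\max I$, a value attained only at Dirac masses. So $\operatorname{Var}\bar\mu_\varepsilon\to0$, and $\mathcal D(\bar\mu_\varepsilon)=0$. ∎

*Proof of Proposition 3.3.* Choose $c'\in(c,c_*)$ and $\eta>0$ with $c/c'\le1-2\eta$. Call $[s,t]$ a *block* if $t-s+\mathcal C_{s,t}=R$. Take a convex combination of the bounds (A.3) and (A.4), with small weight on (A.4). For $R$ large and fixed, it gives
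$$|v_t|\le e^{\mathcal C_{s,t}/c'-2}|v_s|\quad\text{for every cluster path on a block.} \tag{A.5}$$
For small $c'$ this follows from (A.4) alone. So without Assumption 3.1 the proposition still holds for small $c$, which suffices for Theorem 3.7(i).

*Step 1: one block.* Let $\mathcal G$ be an event of probability at least $1-\beta$ on which $|N_r-N_s|\le\zeta$ throughout the block. Let $d_r$ be the geodesic diameter of the set of values of $X_r$ on $\mathcal G$. Let $\varphi_r$ be the flow of $b[\mu_r,W_r]$ from time $s$.

This flow is bounded in $C^2$ in terms of $R$, and $|X_r-\varphi_r(X_s)|\le C\zeta$ on $\mathcal G$. Fix a value $y$ of $X_s$ on $\mathcal G$. Then, throughout the block,
$$d_r\le C(d_s+\zeta),\qquad\mathcal W(\mu_r,\delta_{\varphi_r(y)})\le C(d_s+\zeta+\beta).$$
So $(\varphi_r(y),D\varphi_r(y)v)$, for unit $v$, solves the cluster-path equations up to an error $C(d_s+\zeta+\beta)$. By Gronwall's inequality, (A.5) and the $C^2$ bound,
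$$\|D\varphi_t\|\le e^{\mathcal C_{s,t}/c'-2}+C(d_s+\zeta+\beta)$$
on the ball of radius $d_s$ around $y$. If $d_s+\zeta+\beta$ is below a fixed threshold, this ball is convex and
$$d_t\le e^{\mathcal C_{s,t}/c'-1}d_s+C\zeta. \tag{A.6}$$

*Step 2: a long window.* Suppose $\operatorname{Var}\mu_s\le M_0\varrho^2$. Consider the window $[s,s+\varepsilon^{-5}]$, which is $[s,\infty)$ when $\varepsilon=0$. Put $\zeta=\varrho^{1-\eta}$. Let $\mathcal G$ be the event that $|X_s-m_{\mu_s}|\le\zeta$ and that every increment of $N$ over a subinterval of length at most $R$ has norm at most $\zeta$.

Since $\zeta^2\ge\varepsilon^{1-\eta}$, Chebyshev's inequality and the exponential martingale inequality give
$$\beta:=\mathbb P(\mathcal G^c)\le M_0\varrho^{2\eta}+C\varepsilon^{-5}e^{-\varepsilon^{-\eta}/C}\le C\varrho^{2\eta}.$$
The second term is absent when $\varepsilon=0$. Iterating (A.6) over consecutive blocks gives
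$$d_r\le Ce^{\mathcal C(W)/c'}\zeta\le C\varrho^\eta .$$
For small $\varrho$, this bound keeps the iteration below the threshold of Step 1. Hence $\operatorname{Var}\mu_r\le d_r^2+4\beta\le\varrho^\eta$ on the whole window. This proves the case $\varepsilon=0$.

*Step 3: restarting.* Let $\varepsilon>0$. Then $\mathcal C(W)\le c\log(1/\varepsilon)$, so (A.2) and Lemma A.1 give $\int_1^\infty\mathcal D(\mu_t)dt\le C\log(1/\varepsilon)$. Some $s'\in[s+1,s+\varepsilon^{-5}]$ therefore has $\mathcal D(\mu_{s'})\le\varepsilon^4$. By Step 2 and Lemma A.4, $\operatorname{Var}\mu_{s'}\le M_0\varepsilon\le M_0\varrho^2$. So Step 2 applies again from $s'$. Starting at $s=0$, induction covers all times. ∎

**Lemma A.5 (Inflation).** *Let $c>c_*$ and $\alpha>0$. There are $r,C>0$ such that the following holds for small $\varepsilon>0$. Some control of duration at most $C\log(1/\varepsilon)$ and cost at most $\frac c2\log(1/\varepsilon)+C$ steers $\bar\mu_\varepsilon$ to a measure giving mass at most $\alpha$ to every open ball of radius $r$.*

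*Proof. Step 1: the control.* Choose a loop of period $\tau$ with cost less than $cL$. Let $(x_t,W_t^0)$ move in unit time, at bounded cost, from $m_{\bar\mu_\varepsilon}/|m_{\bar\mu_\varepsilon}|$ to the base point of the loop, and then repeat the loop. Let $\Psi(t,s)$ be the solution operator for $v$ along this path. By the Jordan form of the monodromy,
$$\|\Psi(t,s)\|\asymp n(t-s),\qquad n(t)=(1+t)^je^{\gamma t},$$
for some $j\ge0$ and $\gamma\ge L/\tau$. Put $\theta_t=\sqrt\varepsilon\,n(t)$ and $k_t=1+\|W_t^0\|$. Since $\theta_s\le e^{-\gamma(t-s)}\theta_t$,
$$\int_0^tn(t-s)k_s\theta_s^2\,ds+\Big(\int_0^tn(t-s)^2\theta_s^4\,ds\Big)^{1/2}\le C\theta_t^2. \tag{A.7}$$

Add to $W_t^0$ the bias $\nabla U_{\delta_{x_t}}(x_t)-\nabla U_{\mu_t}(x_t)$. This feedback is Lipschitz in $\mu_t$, so the resulting equation is well posed and defines deterministic weights $W$. They satisfy $b[\mu_t,W_t](x_t)=\dot x_t$. With $Z_t=X_t-x_t$ and $\bar z_t=\mathbb E|Z_t|$, we also have $\|W_t-W_t^0\|\le C\bar z_t$.

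Since $P^\perp_{x_t}Z_t=Z_t+\frac12|Z_t|^2x_t$, Taylor expansion and variation of constants give
$$|Z_t-\hat Z_t|\le\tfrac12|Z_t|^2+C\int_0^tn(t-s)\big(k_s|Z_s|^2+\bar z_s|Z_s|\big)ds, \tag{A.8}$$
where $\hat Z_t=\Psi(t,0)P^\perp_{x_0}Z_0+\int_0^t\Psi(t,s)P^\perp_{x_s}dN_s$.

*Step 2: a pathwise bound.* Put $\Xi=1+|Z_0|/\sqrt\varepsilon+\sup_t|\hat Z_t|/\theta_t$. By Doob's inequality, the noise on $[i,i+1]$ contributes at most $Ce^{-\gamma i}$ to $\|\Xi\|_{L^2}$. With Lemma A.4, this gives $\|\Xi\|_{L^2}\le C$.

Suppose $\bar z_s\le M\theta_s$ for $s\le t$. By (A.7) and (A.8), the quantity $Q_s=\sup_{s'\le s}|Z_{s'}|/\theta_{s'}$ satisfies
$$Q_s\le\Xi+C_0\theta_t(Q_s^2+MQ_s)\qquad(s\le t).$$
Assume $4C_0M\theta_t\le1$. If $12C_0\theta_t\Xi\le1$, then $Q_s\le3\Xi$ implies $Q_s\le2\Xi$, so $Q_t\le2\Xi$ by continuity. Otherwise $|Z_t|\le2\le24C_0\Xi\theta_t$.

In both cases $|Z_t|\le C_1\Xi\theta_t$, with $C_1$ independent of $M$. Take $M=2C_1\sup_\varepsilon\|\Xi\|_{L^2}$. By continuity of $\bar z$, the bound holds as long as $4C_0M\theta_t\le1$.

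*Step 3: anti-concentration.* Let $\tilde Z_t$ be $\hat Z_t$ with $dN$ replaced by $\sqrt{2\varepsilon}\,dB$. Use $P_x^\perp P_X^\perp=P_x^\perp+O(|X-x|)$ and $\sqrt\varepsilon\le\theta_s$. Then Itô's isometry, (A.7) and (A.8) give $\mathbb E|Z_t-\tilde Z_t|\le C\theta_t^2$.

The stochastic integral in $\tilde Z_t$ is Gaussian and independent of $Z_0$. For $t\ge1$ its variance in some direction is at least $\theta_t^2/C$. Stop when $\theta_t$ reaches a small constant $\theta$, and put $r=\theta^{3/2}$. Every ball of radius $r$ then has mass at most
$$Cr/\theta+C\theta^2/r\le C\sqrt\theta\le\alpha .$$
The duration is at most $\frac\tau{2L}\log(1/\varepsilon)$, so $W^0$ costs at most $\frac c2\log(1/\varepsilon)+C$. The bias adds at most $C\int k_s\theta_s\,ds\le C$. ∎

*Proof of Theorem 3.4.* The variance has a positive lower bound on $\mathcal O$. So the lower bound follows from Proposition 3.3 with $\varrho^2=(M_0+1)\varepsilon$.

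For the upper bound, take $\alpha$ from Lemma A.3(a). The measures giving mass at most $\alpha$ to all open balls of radius $r$ form a compact set. Wait at $\bar\mu_\varepsilon$ with $W=0$, apply Lemma A.5, and finish with Lemma A.3(a). ∎

### A.4 Proof for §3.3

Parametrize $\Gamma$ by the angle $\theta$. Let $K$ be the integral operator on $L^2(\Gamma,d\theta)$ with kernel $e^{\langle y,Ay'\rangle}$.

**Lemma A.6 (Spectral gaps).** *$K$ has an orthonormal eigenbasis $(\phi_j)_{j\ge0}$ with eigenvalues $\kappa_0\ge\kappa_1\ge\dots>0$, such that $\phi_0>0$ and $\sup_j\|\phi_j\|_\infty<\infty$. Moreover,*
$$\liminf_{n\to\infty}\mathsf S_n\mathsf T_n=0,\qquad\text{where }\ \mathsf S_n=\sum_{j\le n}\kappa_j^{-1},\quad\mathsf T_n=\sum_{j>n}\kappa_j .$$

*Proof.* Expanding the exponential writes $\langle f,Kf\rangle$ as a sum of the squares of all moments of $f$, with positive coefficients. So $K>0$. Perron–Frobenius gives $\phi_0>0$.

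With $u=\langle y,Ay'\rangle$, we have
$$(\partial_\theta^2+|Ay|^2)e^u=(|Ay|^2+|Ay'|^2-u^2-u)e^u .$$
The right side is symmetric in $y,y'$, so $K$ commutes with $\partial_\theta^2+|Ay|^2$. Choose a joint eigenbasis, so that $\phi_j''+(a_j+|Ay|^2)\phi_j=0$. All but finitely many $a_j$ are at least $1$. For those $j$, the function $e_j=\phi_j^2+\phi_j'^2/a_j$ satisfies $|e_j'|\le\lambda_1^2e_j$ and $\int e_j\le2+\lambda_1^2$. This gives the uniform bound.

Truncating the exponential series at degree $m$ gives an operator of rank at most $2m+1$. So $\kappa_{2m+1}\le C\lambda_1^{m+1}/(m+1)!$, and $l_j=\log(1/\kappa_j)$ satisfies $l_j/j\to\infty$. Put $f(s)=\sum_je^{-|s-l_j|}$. Then
$$\int_{-\infty}^Rf\le2\sum_j\min\{1,e^{R-l_j}\}=o(R),$$
so $\liminf_{s\to\infty}f(s)=0$. For $l_n\le s<l_{n+1}$ we have $f(s)=e^{-s}\mathsf S_n+e^s\mathsf T_n\ge2\sqrt{\mathsf S_n\mathsf T_n}$. ∎

**Expansion of the energy.** Write $x=(z,w)\in\mathbb R^2\times\mathbb R^{d-2}$ and $A'=\operatorname{diag}(\lambda_1,\lambda_2)$. The smooth map
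$$\Phi(z)=\big((A'^{1/2}z)^{\otimes k}/\sqrt{k!}\big)_{k\ge0}$$
takes values in a Hilbert space, and $\langle\Phi(z),\Phi(z')\rangle=e^{\langle z,A'z'\rangle}$. The vectors $\chi_j=\kappa_j^{-1/2}\int\Phi\phi_j\,d\theta$ are orthonormal, and $\Phi(y)=\sum_j\sqrt{\kappa_j}\phi_j(y)\chi_j$ on $\Gamma$.

The potential $U_\pi$ is a smooth convex function of $z$. It equals $1$ at the origin and $I_\pi:=I(\pi)=|\int\Phi\,d\pi|^2>1$ on $\Gamma$. Hence
$$G(z)=\frac{2(I_\pi-U_\pi(z))}{1-|z|^2}$$
extends smoothly to the closed disc, with $G\ge I_\pi-1>0$, and $G=g$ on $\Gamma$. For $\mu\in\mathcal P$ and $3\le i\le d$, define
$$s(\mu)=\int|w|^2d\mu,\quad M(\mu)=\int\Phi\,d(\mu-\pi),\quad H_i(\mu)=\int x_i\Phi\,d\mu,\quad\mathsf C_\mu=\int\frac{\Phi\otimes\Phi}G\,d\mu .$$
Since $\int\Phi\,d\mu$ determines all moments of $z$, the only zero of $s+|M|$ is $\pi$. Expanding the factor $\exp\sum_{i\ge3}\lambda_ix_ix_i'$ of the kernel to first order gives
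$$I(\mu)=I_\pi+|M|^2+\sum_{i\ge3}\Big(\lambda_i|H_i|^2-\int Gx_i^2\,d\mu\Big)+O(s^2). \tag{A.9}$$

The operator $\mathsf C_\mu$ is compact, nonnegative and norm-continuous in $\mu$. The operator $\mathsf C_\pi$ is the composition of $b\mapsto\langle b,\Phi\rangle/g$ and $f\mapsto\int f\Phi\,d\pi$. Composing in the other order shows that $\lambda$ is resonant exactly when $1/\lambda$ is an eigenvalue of $\mathsf C_\pi$.

Let $V_i$ be the finite-dimensional spectral subspace on which $\lambda_i\mathsf C_\pi>1$, and let $\Pi_i$ be the projection onto it. Define
$$F(\mu)=\big((\langle M(\mu),\chi_j\rangle)_{j=1}^n,\ (\Pi_iH_i(\mu))_{i\ge3}\big)\in\mathbb R^n\times\textstyle\prod_iV_i .$$
Let $\mathcal M=\{\pi\}$ in the nonresonant case. For scalar $A$, let $\mathcal M$ be the set of all rotations of $\pi$.

**Proposition A.7 (Reaching $\mathcal M$ at any depth).** *Let $\mathcal N$ be a neighborhood of $\mathcal M$. There are a closed ball $\Sigma$, a continuous family $(\nu_\xi)_{\xi\in\Sigma}$ and $\delta,\varepsilon_0>0$ with the following property. Let $(\mu_0^\xi)$ be any continuous family with $\mathcal W(\mu_0^\xi,\nu_\xi)\le\delta$, evolving with $W=0$ and $\varepsilon\le\varepsilon_0$. Then for every $t_1\ge0$ some $\xi$ has $\mu^\xi_{t_1}\in\mathcal N$.*

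*Proof.* We first treat the nonresonant case. Constants do not depend on $n$, and $o(\cdot)$ refers to $n\to\infty$ along a sequence with $\mathsf S_n\mathsf T_n\to0$.

*Step 1: the energy where $F=0$.* Let $F(\mu)=0$. Let $\nu$ be the image of $\mu$ under $x\mapsto z/|z|$, defined as $e_1$ where $z=0$. Since $1-|z|\le|w|^2$, we have $|M(\mu)-M(\nu)|\le Cs$.

So the coordinates of $M(\nu)$ with $1\le j\le n$ have total norm $O(s)$. By Lemma A.6, those with $j>n$ have total norm $O(\sqrt{\mathsf T_n})$. Because $U_\pi$ is constant on $\Gamma$, the vector $M(\nu)$ is orthogonal to $\int\Phi\,d\pi$, whose zeroth coordinate is positive. This bounds the zeroth coordinate of $M(\nu)$ by the others. Thus
$$|M(\mu)|\le C\big(\sqrt{\mathsf T_n}+s\big). \tag{A.10}$$

Next, $H_i\perp V_i$. By nonresonance there is $\vartheta'>0$ such that $\lambda_i\langle H_i,\mathsf C_\mu H_i\rangle\le(1-\vartheta')|H_i|^2$ for $\mu$ near $\pi$. Cauchy–Schwarz gives
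$$|H_i|^4=\Big(\int x_i\langle\Phi,H_i\rangle d\mu\Big)^2\le\langle H_i,\mathsf C_\mu H_i\rangle\int Gx_i^2\,d\mu .$$
Therefore $\lambda_i|H_i|^2\le(1-\vartheta')\int Gx_i^2d\mu$. By (A.9) and (A.10), there are an open neighborhood $\mathcal N_0$ of $\pi$ and constants $C_1,\vartheta>0$, all independent of $n$, such that
$$\mu\in\overline{\mathcal N_0},\ F(\mu)=0\quad\Longrightarrow\quad I(\mu)\le I_\pi+C_1\mathsf T_n-\vartheta s(\mu). \tag{A.11}$$

*Step 2: the family.* Let $\Sigma$ be the ball $|\xi|^2\le\Lambda\mathsf T_n$ of vectors $\xi=(a,b)\in\mathbb R^n\times\prod_iV_i$, with $\Lambda$ fixed below. Put
$$h_a=\sum_{j=1}^n\frac{a_j}{\sqrt{\kappa_j}}\Big(\phi_j-\frac{\int\phi_j}{\int\phi_0}\phi_0\Big),\qquad w_b(y)=\Big(\frac{\langle b_i,\Phi(y)\rangle}{g(y)}\Big)_{i\ge3}.$$
By Lemma A.6, $\|h_a\|_\infty\le C\sqrt{\Lambda\mathsf S_n\mathsf T_n}=o(1)$. So $\pi+h_a\,d\theta$ is a probability measure for large $n$. Let $\nu_\xi$ be its image under $y\mapsto(\sqrt{1-|w_b(y)|^2}\,y,\ w_b(y))$. At $\nu_\xi$, uniformly on $\Sigma$,
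$$s=O(|b|^2),\qquad(\langle M,\chi_j\rangle)_{j=1}^n=a+O(|b|^2),$$
$$H_i=\mathsf C_\pi b_i+o(|b|),\qquad\int Gx_i^2\,d\nu_\xi=\langle b_i,\mathsf C_\pi b_i\rangle+o(|b|^2).$$
Both $\mathsf C_\pi$ and $\lambda_i\mathsf C_\pi^2-\mathsf C_\pi$ are positive definite on $V_i$. After decreasing $\vartheta$, independently of $\Lambda$, (A.9) gives for large $n$
$$I(\nu_\xi)\ge I_\pi+\vartheta|\xi|^2,\qquad\langle F(\nu_\xi),\xi\rangle\ge\vartheta|\xi|^2,\qquad\nu_\xi\in\mathcal N_0. \tag{A.12}$$

*Step 3: degree.* Put $\Lambda=(C_1+2)/\vartheta$. Fix $n$ so large that (A.12) holds, and that every measure satisfying (A.10) and $s\le\Lambda\mathsf T_n$ lies in $\mathcal N\cap\mathcal N_0$. By continuity and Lemma A.1, we can then choose $\delta,\varepsilon_0$ so that:

- $\mu_0^\xi\in\mathcal N_0$ for all $\xi\in\Sigma$;
- $\langle F(\mu_0^\xi),\xi\rangle>0$ on $\partial\Sigma$;
- $I(\mu_t^\xi)\ge I(\nu_\xi)-\mathsf T_n$ for all $\xi$ and all $t\ge0$.

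Suppose that $\mu_t^\xi\in\overline{\mathcal N_0}$ and $F(\mu_t^\xi)=0$. Then (A.11) and (A.12) give
$$\vartheta\big(|\xi|^2+s(\mu_t^\xi)\big)\le(C_1+1)\mathsf T_n<\vartheta\Lambda\mathsf T_n .$$
So $\xi\notin\partial\Sigma$ and $\mu_t^\xi\in\mathcal N\cap\mathcal N_0$. Hence $(t,\xi)\mapsto F(\mu_t^\xi)$ has a compact zero set in the relatively open set
$$\Omega=\{(t,\xi)\in[0,t_1]\times\operatorname{int}\Sigma:\ \mu_t^\xi\in\mathcal N_0\}.$$
By homotopy invariance, its Brouwer degree is the same on every time slice of $\Omega$. At $t=0$ the slice is $\operatorname{int}\Sigma$ and the degree is $1$. So there is a zero at time $t_1$, and the corresponding measure lies in $\mathcal N$.

*Step 4: scalar attention.* Let $A=\beta\,\mathrm{Id}$ and $d\ge3$. Then $\pi$ is uniform on $\Gamma$ and the $\phi_j$ are trigonometric. The nonzero eigenvalues of $\beta\mathsf C_\pi$ are the ratios $\mathrm I_k(\beta)/\mathrm I_1(\beta)$ of modified Bessel functions, which decrease strictly in the frequency $k$. Thus $V_i=\mathbb R\chi_0$, and the only resonant directions are $\chi_1,\chi_2$. Our $n$ is even, because $\mathsf S_n\mathsf T_n\ge1$ for odd $n$.

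For $\mu$ near $\mathcal M$, evaluate $s,M,H_i,F$ in an orthonormal frame whose first two vectors span the top two-dimensional spectral subspace of $\int xx^\top d\mu$. A change of such a frame acts orthogonally on $F$. So $F$ is a continuous section of a vector bundle of rank $\dim\Sigma$.

In these frames $\int x_iz\,d\mu=0$. For $j=1,2$, the function $\langle\Phi(z),\chi_j\rangle$ is linear in $z$ up to $O(|w|^2)$. So the resonant part of $H_i$ is $O(s)$, and it contributes $O(s^2)$ to (A.9). Step 1 applies to the remaining part and gives (A.10) and (A.11) on a neighborhood $\mathcal N_0$ of $\mathcal M$.

In Step 2, $w_b$ is now constant, so $\int x_iz\,d\nu_\xi=o(|b|)$ in the standard frame. The adapted frame can therefore be chosen continuously within $o(|b|)$ of the standard one, and (A.12) persists.

As in Step 3, the section has a compact zero set in $\Omega$ and degree $1$ at $t=0$. Suppose it had no zero at $t_1$. A small transverse perturbation would then vanish on a compact one-manifold with an odd number of boundary points, which is impossible. ∎

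*Proof of Theorem 3.6.* The set $\mathcal M$ is compact and its members have no atoms. By Lemma A.3(a), finitely many controls of a common duration $h'\le\frac14$ steer a neighborhood $\mathcal N$ of $\mathcal M$ into $\mathcal O$. Apply Proposition A.7 to $\mathcal N$. Prepare its family from $\mu_0$ to accuracy $\delta$ by Lemma A.3(b), in time $h\le\frac12$.

Given $T\ge1$ and $\varepsilon\le\varepsilon_0$, choose $\xi$ for $t_1=T-h-h'$. Use $W^\xi$, then zero weights, then the appropriate final control. These weights come from a compact family and a finite family, neither of which depends on $T$ or $\varepsilon$. ∎

### A.5 Proof for §3.4

(i) The inequality $J(W)\le J(0)$ gives $\mathcal C(W)\le(\max\ell-\min\ell)/\lambda_{\rm reg}$. Fix $c<c_*$, and choose $\varrho\le\varrho_0$ so that $c\log(1/\varrho)$ exceeds this bound and $\varrho^\eta\le\delta$. Take $\delta'=\varrho^2/2$ and apply Proposition 3.3 from time $s$.

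(ii) By §A.2 and Gronwall's inequality, a control of bounded cost moves $\bar\mu_\varepsilon$ to within $O(\sqrt\varepsilon)$ of any Dirac mass. Since $\lambda_{\rm reg}\to0$, this gives $\limsup\inf J\le\ell_1$. Theorem 3.4, applied to $\{\ell<\ell_0+\delta\}$ for arbitrarily small $\delta$, gives $\limsup\inf J\le\ell_0+\gamma c_*/2$.

Conversely, take asymptotically minimizing weights, and a subsequence along which the outputs converge to $\nu$. If $\nu$ is a Dirac mass, then $\liminf J\ge\ell_1$. Otherwise Theorem 3.4 gives $\liminf J\ge\ell(\nu)+\gamma c_*/2$. Comparing these bounds with the upper bounds proves all the claims.

(iii) Put $\Delta=(\ell_1-\ell_0)/3$. Theorem 3.6, applied to $\{\ell<\ell_0+\Delta\}$, gives
$$\inf J\le\ell_0+\Delta+C\lambda_{\rm reg}\le\ell_1-\Delta$$
for small $\lambda_{\rm reg}$, uniformly in $T\ge1$ and small $\varepsilon$. Optimal outputs thus lie in the compact set $\{\ell\le\ell_1-\Delta\}$, which contains no Dirac mass. Their variance therefore has a positive lower bound. By (i), there is $\delta'>0$ such that $\operatorname{Var}\mu_t>\delta'$ at every layer, once $\varepsilon\le\delta'$.

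By compactness, the maximum of $I$ on $\{\operatorname{Var}\ge\delta'\}$ is less than $e^{\lambda_1}$. Since $E_\varepsilon\ge-\frac12I$ and $\min E_\varepsilon\to-\frac12e^{\lambda_1}$, the energy gap also has a positive lower bound for small $\varepsilon$. ∎
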